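\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\Pen}{\mathcal{P}_{\lambda_n}}
\newcommand{\et}{\bm\eta}
\newcommand{\eth}{}
\newcommand{\eh}{\widehat{\bm\eta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of Local Variable Selection Consistency for Over-dispersed Spatial Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting predictors county by county is a basic task in the analysis of over-dispersed areal counts. Thakur, Zhao and Bandyopadhyay do this with a SCAD-penalized local negative binomial likelihood, and their main theorem provides a consistent and sparse local maximizer under infill asymptotics. The usual proofs of such results begin with the convergence rate. We give a short proof that begins with sparsity: we maximize the criterion over one ball and deduce both conclusions from maximality. This has three benefits: (i) it needs no oracle estimator and no sufficient condition for local optimality, (ii) it needs no third derivatives and no limit theorem for the Hessian, and (iii) it removes two of the three growth conditions on the penalty level. Two of the original assumptions admit more than one reading. We take them in the sense that the original proof requires, and we show by examples that the statement is false under their weakest readings.
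\end{abstract}

\section{Introduction}
The demographic factors associated with firearm deaths differ from one county to another. To identify them locally, Thakur, Zhao and Bandyopadhyay \cite{tzb} fit a local linear negative binomial (NB) regression around a reference county and apply the smoothly clipped absolute deviation (SCAD) penalty. With $N_n$ counties and $K_n$ coefficients, their Theorem~4.1 states that the penalized likelihood has a local maximizer within $O_P(\sqrt{K_n/N_n})$ of the truth. It also states that the irrelevant coordinates of this maximizer vanish with probability tending to one.

Results of this type go back to Fan and Li \cite{fanli}. They obtain the rate by showing that the criterion is lower on a small sphere than at its center, and then obtain sparsity from the signs of the partial derivatives. Fan and Peng \cite{fanpeng} carried this argument to a diverging dimension, and \cite{tzb} follows the same plan. Huang and Xie \cite{huangxie} treated the global minimizer of penalized least squares. A second line of work starts from the oracle estimator, which is fitted with the relevant predictors alone, and certifies it as a local solution of the full problem. This was done for linear regression by Kim, Choi and Oh \cite{kco}, for generalized linear models by Fan and Lv \cite{fanlv}, and for general likelihoods by Kwon and Kim \cite{kwonkim}. Loh and Wainwright \cite{loh} developed a primal-dual witness version, and Gauss and Nagler \cite{gauss} covered estimating equations and dependent data. Recently, Nishiyama \cite{nishiyama} certified a witness by bounding the irrelevant partial derivatives uniformly over a neighborhood. Fan, Xue and Zou \cite{fxz} showed that the local linear approximation of Zou and Li \cite{zouli} reaches the oracle estimator.

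The sphere argument and the oracle argument both locate an estimator first and deal with the irrelevant coordinates afterwards. We reverse the order, and our contributions are the following:
\begin{enumerate}
\item We prove the theorem of \cite{tzb} in three short steps, using only elementary calculus and Markov's inequality.
\item We show that the third-derivative condition and two of the growth conditions in \cite{tzb} can be dropped.
\item We clarify two ambiguous assumptions in \cite{tzb}, with a counterexample to the weakest reading of each.
\end{enumerate}
The individual tools are classical. Our sparsity step uses the derivative-sign idea of \cite[Lemma~1]{fanli}. Our rate step is the familiar comparison of an optimizer with the true parameter, as in \cite{huangxie}. The view of SCAD as locally a weighted $\ell_1$ penalty underlies \cite{zouli,fxz}. What we add is an arrangement of these tools that makes the other parts of the earlier proofs unnecessary.

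Section~\ref{s:motivation} explains where the earlier proofs spend their effort. Section~\ref{s:methods} describes the model and constructs the estimator. Section~\ref{s:theory} states the assumptions and results, and Section~\ref{s:discussion} concludes. The proofs are in the Supplementary Material at the end of this paper.

\section{Motivation}\label{s:motivation}
Three features of the existing proofs suggest that a shorter one is possible.
\begin{enumerate}
\item The information matrix in \cite{tzb} is assumed positive definite only in the relevant directions. The sphere argument there perturbs only those directions, and a second expansion, involving third derivatives, treats the others. Eight terms have to be handled in all. If the estimator were already known to be sparse, its rate would follow from one inequality. Can sparsity be proved before any rate is known?

\item The oracle argument is the shortest earlier route that we know. It constructs a restricted maximizer, finds its rate, and bounds the irrelevant part of the gradient there. It must then pass from the subspace to the whole space, using stationarity together with concavity or a sufficient condition such as \cite[Theorem~1]{fanlv}. Can we maximize in all coordinates from the start, so that this passage disappears?

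\item The logarithmic link is not canonical for the NB family, so the negative Hessian depends on the responses and differs from the Fisher information. The proof in \cite{tzb} uses one in place of the other. Showing that they are close would require a law of large numbers for spatially dependent counts. Can we do without their closeness?
\end{enumerate}
The answer to all three questions is yes. For the first two, we use a ball whose radius is much larger than the estimation error and much smaller than the penalty level. For the third, we use the fact that counts are nonnegative.

\section{Methods}\label{s:methods}
\subsection{Local Variable Selection}
Fix a reference county at $(s_{0,x},s_{0,y})$ and omit its index. The $N_n\to\infty$ counties around it have locations $(s_{j,x},s_{j,y})$, counts $Y_j$ and covariates $\bm X_j\in\mathbb R^{P_n}$. The local design vectors are
\[
\bm z_j=\bigl(\bm X_j^\top,\ (s_{j,x}-s_{0,x})\bm X_j^\top,\ (s_{j,y}-s_{0,y})\bm X_j^\top\bigr)^\top\in\mathbb R^{K_n},\qquad K_n=3P_n,
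\]
and are treated as nonrandom. Write $\mu_j(\et)=\exp(\bm z_j^\top\et)$. The count $Y_j$ has the NB law with mean $\mu_j^0=\mu_j(\et^0)$ and variance $\mu_j^0(1+\sigma\mu_j^0)$, where $\sigma>0$ is fixed. The counts may be dependent.

The true vector $\et^0$ is nonzero on $\A=\{1,\dots,P_0\}$ and zero on $\B=\{P_0+1,\dots,K_n\}$. Its nonzero entries are values and slopes of the coefficient surfaces at the reference county, so they stay fixed under infill sampling. The Supplementary Material also covers entries that vary with $n$. Subscripts $\A$ and $\B$ denote subvectors, and $\|\cdot\|$ is the Euclidean or operator norm.

Up to terms free of $\et$, the average local log-likelihood and its penalized version are
\begin{align*}
\ell_n(\et)&=\frac1{N_n}\sum_{j=1}^{N_n}\Bigl\{Y_j\bm z_j^\top\et-(Y_j+1/\sigma)\log\bigl[1+\sigma\mu_j(\et)\bigr]\Bigr\},\\
\Ln(\et)&=\ell_n(\et)-\sum_{k=1}^{K_n}\Pen(|\eta_k|).
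\end{align*}
Here $\Pen$ is the SCAD penalty \cite{fanli} with level $\lambda_n>0$ and fixed $\nu>2$:
\[
\Pen(t)=\begin{cases}
\lambda_nt, & 0\le t\le\lambda_n,\\
(2\nu\lambda_nt-t^2-\lambda_n^2)/\{2(\nu-1)\}, & \lambda_n<t\le\nu\lambda_n,\\
(\nu+1)\lambda_n^2/2, & t>\nu\lambda_n.
\end{cases}
\]
The score at the truth, the negative Hessian and the Fisher information are
\begin{equation}\label{eq:derivatives}
\begin{aligned}
\bm S&=\nabla\ell_n(\et^0)=\frac1{N_n}\sum_j\frac{Y_j-\mu_j^0}{1+\sigma\mu_j^0}\,\bm z_j,\\
\bm H(\et)&=-\nabla^2\ell_n(\et)=\frac1{N_n}\sum_j(1+\sigma Y_j)\,g(\bm z_j^\top\et)\,\bm z_j\bm z_j^\top,\\
\bm\Omega_n&=\sum_jw_j\,\bm z_j\bm z_j^\top,
\end{aligned}
\end{equation}
where
\[
0<g(t)=\frac{e^t}{(1+\sigma e^t)^2}\le\frac1{4\sigma},\qquad
0<w_j=\frac{\mu_j^0}{1+\sigma\mu_j^0}\le\frac1\sigma .
\]

\subsection{Construction of the Local Maximizer}
Let $\alpha_n>0$ be the target rate, which in \cite{tzb} is $\sqrt{K_n/N_n}$. Put
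\[
d_n=\min_{k\in\A}|\eta_k^0|-\nu\lambda_n,\qquad \rho_n=\min\{1,\lambda_n,d_n\}.
\]
Our assumptions will give $\alpha_n<\rho_n$ for large $n$. For such $n$, define
\[
r_n=\sqrt{\alpha_n\rho_n},\qquad D_n=\{\et\in\mathbb R^{K_n}:\|\et-\et^0\|\le r_n\}.
\]
Since $r_n<\rho_n$, every $\et\in D_n$ has $|\eta_k|>\nu\lambda_n$ on $\A$ and $|\eta_k|<\lambda_n$ on $\B$. Hence
\begin{equation}\label{eq:flat}
\Ln(\et)=\ell_n(\et)-\lambda_n\sum_{k\in\B}|\eta_k|-\frac{P_0(\nu+1)\lambda_n^2}{2},\qquad \et\in D_n .
\end{equation}
Let $\eh$ be any maximizer of the continuous function $\Ln$ over the compact ball $D_n$. The data take countably many values, so any rule for choosing it is measurable.

\section{Theoretical Results}\label{s:theory}
We work under four assumptions.

\begin{assumption}\label{a:design}
There is a constant $C_z$ with $\|\bm z_j\|\le C_z$ for all $j$ and $n$.
\end{assumption}
\begin{assumption}\label{a:fisher}
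There is $\Lambda>0$ such that, for large $n$, we have $\bm u^\top\bm\Omega_n\bm u\ge N_n\Lambda\|\bm u\|^2$ whenever $\bm u_\B=\bm0$.
\end{assumption}
\begin{assumption}\label{a:score}
$\|\bm S_\A\|=O_P(\alpha_n)$ and $\|\bm S_\B\|_\infty=o_P(\lambda_n)$.
\end{assumption}
\begin{assumption}\label{a:tuning}
$\rho_n>0$ for large $n$, and $\alpha_n=o(\rho_n)$.
\end{assumption}

We now derive these from Assumptions~4.1--4.8 of \cite{tzb}, which we label (C1)--(C8). With $\alpha_n=\sqrt{K_n/N_n}$, they are as follows.
\begin{itemize}
\item[(C1)] The criterion is twice continuously differentiable in a neighborhood of $\et^0$, and $\min_{k\in\A}|\eta_k^0|\ge c_0>0$. (SCAD has a corner at zero, so this smoothness can only concern the relevant coordinates.)
\item[(C2)] $\alpha_n\to0$.
\item[(C3)] Each of $\alpha_n$, $\sqrt{K_n}\alpha_n$ and $K_n\alpha_n^2$ is $o(\lambda_n)$.
\item[(C4)] A-\ref{a:fisher} holds.
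\item[(C5)] $\|\bm S_\A\|=O_P(\alpha_n)$.
\item[(C6)] The third derivatives of $\ell_n$ are uniformly bounded near $\et^0$.
\item[(C7)] A-\ref{a:design} holds, together with bounds on $\mu_j^0/(1+\mu_j^0)^2$ and $w_j$ that are automatic.
\item[(C8)] For $k\in\A$, the derivatives $\Pen'(|\eta_k^0|)$ and $\Pen''(|\eta_k^0|)$ exist and are uniformly $o(\alpha_n)$.
\end{itemize}
Thus A-\ref{a:design} and A-\ref{a:fisher} are part of the list. The other two follow once (C5) and (C1) are made precise.

\medskip\noindent\textit{The score.} The proof in \cite{tzb} applies (C5) to the whole vector $\bm S$ when it bounds the term called $T_5$ there. Read in this way, (C5) and $\alpha_n=o(\lambda_n)$ give A-\ref{a:score}. Alternatively, suppose the NB law above is the conditional law of $Y_j$ given all other counts. Then the counts are uncorrelated, and
\begin{equation}\label{eq:variance}
\mathbb E\|\bm S\|^2=\frac1{N_n^2}\sum_jw_j\|\bm z_j\|^2\le\frac{C_z^2}{\sigma N_n},
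\end{equation}
so A-\ref{a:score} holds without any appeal to (C5).

\medskip\noindent\textit{The penalty.} We have $\Pen'=\lambda_n$ on $(0,\lambda_n]$ and $|\Pen''|=1/(\nu-1)$ on $(\lambda_n,\nu\lambda_n)$, while $\Pen''$ does not exist at $\nu\lambda_n$. Hence (C2), (C3) and (C8) force $d_n>0$ for large $n$. If the neighborhood in (C1) has a fixed radius $\rho$, it excludes the knot $\nu\lambda_n$, and so $d_n\ge\rho$. Alternatively, if $\lambda_n\to0$ as in \cite{fanli}, on which (C3) is modeled, then eventually $d_n\ge c_0/2$. In either case (C2) and (C3) give A-\ref{a:tuning}. The proof in \cite{tzb} relies on such a margin when it expands the penalty over distances of order $\alpha_n$.

\begin{theorem}\label{thm:main}
Under A-\ref{a:design}--A-\ref{a:tuning}, the following hold.
\begin{itemize}
\item[(i)] With probability tending to one, $\eh$ is a local maximizer of $\Ln$ on $\mathbb R^{K_n}$. Moreover, $\|\eh-\et^0\|=O_P(\alpha_n)$.
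\item[(ii)] We have
\[
\mathbb P\bigl(\widehat\eta_k=0\ \text{for all }k\in\B\bigr)\to1 .
\]
The same is true of every sequence of local maximizers that lies within $O_P(\alpha_n)$ of $\et^0$.
\end{itemize}
\end{theorem}

The choice $\alpha_n=\sqrt{K_n/N_n}$ gives both parts of Theorem~4.1 of \cite{tzb}. The extra condition in its second part, a positive lower bound for $\Pen'(0+)/\lambda_n$, is automatic for SCAD. Condition (C6) and the last two requirements of (C3) are not used.

Other choices of $\alpha_n$ give more. Suppose that A-\ref{a:design} and A-\ref{a:fisher} hold, the counts are uncorrelated, $\lambda_n\to0$ and $\sqrt{N_n}\lambda_n\to\infty$. By \eqref{eq:variance} we may take $\alpha_n=N_n^{-1/2}$. The estimator is then sparse and $\sqrt{N_n}$-consistent, whatever the growth of $K_n$.

The next result shows that (C5) and (C1) cannot be left in their weakest senses. Because the counts are unbounded, (C6) is understood here to hold with probability tending to one.

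\begin{proposition}\label{prop:examples}
Conditions (C1)--(C8) do not imply the existence of a consistent sparse local maximizer in either of the following situations:
\begin{itemize}
\item[(a)] (C5) covers only $\bm S_\A$, and the dependence among the counts is unrestricted;
\item[(b)] the neighborhood in (C1) may shrink with $n$, and $\lambda_n$ need not tend to zero.
\end{itemize}
\end{proposition}

\section{Discussion}\label{s:discussion}
On a ball whose radius lies between $\alpha_n$ and $\lambda_n$, the slope of the penalty exceeds the slope of the likelihood in every irrelevant direction. A maximizer over the ball is therefore sparse. It then pays the same penalty as the true parameter, and comparing the two gives the rate. The rate places the maximizer inside the ball, so local optimality needs no separate certificate.

The short treatment of the Hessian relies on the bounded design assumed in \cite{tzb}. The works \cite{fanlv,loh,gauss} address more general designs and penalties, and we do not claim to replace their results. For fixed nonzero coefficients, our proof uses the NB law only through $Y_j\ge0$ and the boundedness of the means. It therefore also applies to counts with bounded means that contain a spatial random effect or a local approximation error, provided that A-\ref{a:score} holds. As in \cite{tzb}, the theorem concerns local maximizers near the truth. Whether a given algorithm finds one is a separate question.

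\newpage
\section*{Supplementary Material}
\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By A-\ref{a:tuning}, we have $\alpha_n=o(r_n)$ and $r_n=o(\lambda_n)$, and $r_n\le1$ for large $n$.

\medskip\noindent\textit{Step 1: curvature.} On $D_n$ we have $|\bm z_j^\top\et|\le C_z(\|\et^0\|+1)$, so $g(\bm z_j^\top\et)\ge c$ for a constant $c>0$. Since $Y_j\ge0$ and $\sigma w_j\le1$, the weights of $\bm H(\et)$ in \eqref{eq:derivatives} satisfy
\[
c\sigma w_j\le(1+\sigma Y_j)\,g(\bm z_j^\top\et)\le\frac{1+\sigma Y_j}{4\sigma}.
\]
Put $m=c\sigma\Lambda$ and $M_n=C_z^2(1+\sigma\bar Y)/(4\sigma)$, where $\bar Y$ is the average count. By A-\ref{a:design} and A-\ref{a:fisher}, for all $\et\in D_n$,
\begin{equation}\label{eq:curvature}
\|\bm H(\et)\|\le M_n,\qquad \bm u^\top\bm H(\et)\bm u\ge m\|\bm u\|^2\quad\text{if }\bm u_\B=\bm0 .
\end{equation}
As $\mathbb E\bar Y\le\exp(C_z\|\et^0\|)$, Markov's inequality gives $M_n=O_P(1)$.

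\medskip\noindent\textit{Step 2: sparsity.} By the mean value theorem, \eqref{eq:curvature} and A-\ref{a:score},
\[
\max_{k\in\B}\ \sup_{\et\in D_n}\left|\frac{\partial\ell_n(\et)}{\partial\eta_k}\right|\le\|\bm S_\B\|_\infty+M_nr_n=o_P(\lambda_n).
\]
So the event $E_n$ that the left side is less than $\lambda_n$ has probability tending to one. Suppose $E_n$ occurs and $\et\in D_n$ has $\eta_k\ne0$ for some $k\in\B$. Moving $\eta_k$ toward zero keeps the point in $D_n$, and by \eqref{eq:flat} it strictly increases $\Ln$. Hence, on $E_n$, both $\eh$ and every local maximizer in $D_n$ vanish on $\B$. Since $\alpha_n=o(r_n)$, this proves (ii).

\medskip\noindent\textit{Step 3: rate.} Let $\bm u=\eh-\et^0$. On $E_n$ we have $\bm u_\B=\bm0$, so by \eqref{eq:flat} the penalty is the same at $\eh$ and $\et^0$. Maximality, Taylor's theorem and \eqref{eq:curvature} give
\[
0\le\Ln(\eh)-\Ln(\et^0)=\ell_n(\eh)-\ell_n(\et^0)\le\|\bm S_\A\|\,\|\bm u\|-\frac m2\|\bm u\|^2 .
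\]
Thus $\|\bm u\|\le2\|\bm S_\A\|/m$ on $E_n$, and $\|\bm u\|=O_P(\alpha_n)=o_P(r_n)$. With probability tending to one, $\eh$ is therefore an interior point of $D_n$, and so a local maximizer on $\mathbb R^{K_n}$. This proves (i).
\end{proof}

\subsection*{Coefficients That Vary with the Sample Size}
The proof above applies unchanged if $\et^0$ varies with $n$ and $\|\et^0\|$ stays bounded. The theorem also holds without this bound. Steps 2 and 3 only need \eqref{eq:curvature} with $M_n=O_P(1)$ and a possibly random $m=m_n>0$ such that $1/m_n=O_P(1)$. We obtain these from the marginal NB laws, using a weight comparison of the kind in \cite{bach} and the small-ball idea of \cite{km}.

Let $\xi_j=(1+\sigma Y_j)/(1+\sigma\mu_j^0)$. Then $\mathbb E\xi_j=1$, and the $j$th weight of $\bm H(\et^0)$ is $\xi_jw_j$. Since $|(\log g)'|\le1$, the $j$th weight of $\bm H(\et)$ lies between $e^{-C_z}\xi_jw_j$ and $e^{C_z}\xi_jw_j$ on $D_n$. We may therefore take
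\[
M_n=\frac{e^{C_z}C_z^2}{\sigma N_n}\sum_j\xi_j=O_P(1),\qquad
m_n=\min_{\|\bm u\|=1,\ \bm u_\B=\bm0}\ \frac{e^{-C_z}}{N_n}\sum_j\xi_jw_j(\bm z_j^\top\bm u)^2 .
\]

We claim that $\mathbb P(\xi_j<\delta)\le(e\delta)^{1/\sigma}$ for every $\delta>0$. Put $b=\delta(1+\sigma\mu_j^0)$, so that the event is $\{Y_j<(b-1)/\sigma\}$. It is empty if $b\le1$. Otherwise let $s=1-1/b$. On the event, $s^{Y_j}\ge s^{(b-1)/\sigma}\ge e^{-1/\sigma}$. The NB generating function gives
\[
\mathbb E s^{Y_j}=(1+\sigma\mu_j^0/b)^{-1/\sigma}\le\delta^{1/\sigma},
\]
and Markov's inequality proves the claim.

Let $\pi_n$ be the fraction of indices with $\xi_j<\delta$. Discarding these indices and using A-\ref{a:design} and A-\ref{a:fisher}, we get $m_n\ge e^{-C_z}\delta(\Lambda-C_z^2\pi_n/\sigma)$. Hence, for large $n$,
\[
\mathbb P\Bigl(m_n<\tfrac12e^{-C_z}\delta\Lambda\Bigr)\le\mathbb P\Bigl(\pi_n>\frac{\sigma\Lambda}{2C_z^2}\Bigr)\le\frac{2C_z^2}{\sigma\Lambda}(e\delta)^{1/\sigma}.
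\]
Letting $\delta\to0$ shows that $1/m_n=O_P(1)$. \qed

\subsection*{Proof of Proposition~\ref{prop:examples}}
\begin{proof}
In both examples the locations lie in a bounded region, $\et^0=(1,0,\dots,0)^\top$, $\sigma=4$ and $\nu=3$. We keep $K_n$ fixed. Irrelevant covariates may be appended to make it diverge, as long as $K_n=o(N_n^{1/4})$ and A-\ref{a:design} holds.

In each example the first covariate is an indicator of at least half of the counties, on which the counts are independent and identically distributed. This gives (C4) and (C5). Since $|g'|\le g$, the third derivatives of $\ell_n$ are at most $C_z^3(1+\sigma\bar Y)/(4\sigma)$ in absolute value. In each example $\bar Y$ is below a fixed constant with probability tending to one, which gives (C6). Conditions (C2), (C3) and (C7) are immediate, and (C8) holds because eventually $\nu\lambda_n<1$.

\medskip\noindent(a) Take $\lambda_n=N_n^{-1/4}$, so that (C1) holds on a fixed neighborhood for large $n$. Let the two covariates be the indicators of odd and of even $j$. The odd counts are independent NB variables with mean $e$. Let $p>0$ be the mass at zero of the NB law with mean $1$. With probability $p$, let all the even counts be zero. Otherwise draw them independently from that law conditioned to be positive. Every count then has the required marginal law.

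The penalty is $\lambda_n$-Lipschitz, so $|\partial\ell_n/\partial\eta_2|\le\lambda_n$ at any local maximizer $\widetilde{\et}$. The bound $\|\bm H(\et)\|\le M_n$ of Step 1 holds for all $\et$. A consistent local maximizer would therefore give
\[
|S_2|\le\lambda_n+M_n\|\widetilde{\et}-\et^0\|=o_P(1).
\]
But with probability $p$ we have $S_2=-\lfloor N_n/2\rfloor/(5N_n)$, which tends to $-1/10$. This is a contradiction.

\medskip\noindent(b) Take a single covariate equal to $1$ and independent NB counts with mean $e$. Put $t_n=1-1/N_n$ and $\lambda_n=t_n/3$. Then (C1) holds on a neighborhood of radius $1/N_n$. For $\gamma>\lambda_n$,
\[
f(\gamma):=\frac{d}{d\gamma}\Ln(\gamma,0,\dots,0)=\frac{\bar Y-e^\gamma}{1+4e^\gamma}-\frac{(t_n-\gamma)_+}{2}.
\]
Since $e-e^{t_n}=O(1/N_n)$, the central limit theorem gives $\mathbb P(\bar Y<e^{t_n})\to1/2$. On this event $f(\gamma)<0$ for $\gamma\ge t_n$. For $\lambda_n<\gamma<t_n$, put $x=t_n-\gamma\in(0,1)$. On the same event,
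\[
f(\gamma)<\frac{e^x-1}{4}-\frac x2<0 .
\]
So, on an event whose probability tends to $1/2$, no local maximizer has the form $(\gamma,0,\dots,0)$ with $\gamma>1/3$. Hence no local maximizer is both consistent and sparse.
\end{proof}

\end{document}
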